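# Exact Image Deblurring from Several Generic Blurs and the Fröberg–Lundqvist Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the common solution set of the $N$ least squares problems that arise when one image is blurred by $N$ generic kernels with rectangular supports, without noise and without boundary conditions. Its dimension is a value of the Hilbert function of a generic ideal on $\mathbb P^1\times\mathbb P^1$, for which Fröberg and Lundqvist conjectured a formula. We prove the formula for any number of kernels of one size and for three kernels of arbitrary sizes. We disprove it by an example with four kernels of two sizes. In any dimension and for mixed sizes, we prove that the stacked blur matrix has maximal rank if each blurred image is at most half as long as the original in every direction. Finally, we show that $N\ge4$ generic $k\times k$ blurs can be undone exactly by $P\times P$ filters if and only if $P\ge(k-1)/(\sqrt N-1)$.

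2020 *Mathematics Subject Classification.* 13D40, 14H60, 47J20, 94A08.

*Keywords.* Common solution, Image deblurring, Generic forms, Hilbert function, Maximal rank.

## 1. Introduction and Definitions

Let $C$ be a closed convex set of images, and let $y_i=A_ix^\dagger$, $i=1,\dots,N$, be blurred copies of an unknown $x^\dagger\in C$. Restoration can be posed as the search for $x^*\in C$ such that

$$\langle A_i^T(A_ix^*-y_i),\,x-x^*\rangle\ge0,\qquad\forall x\in C,\ i=1,\dots,N.\tag{1}$$

The $i$-th inequality says that $x^*$ minimizes $\|A_ix-y_i\|$ on $C$. Hence the common solution set is

$$\Psi=C\cap\Big(x^\dagger+\bigcap_{i=1}^N\ker A_i\Big).\tag{2}$$

In 2022, Suantai, Peeyada, Cholamjiak and Dutta [15] solved (1) by an inertial parallel extragradient method that converges to the point of $\Psi$ nearest to the starting point. Their restorations generally improved as more blurs were supplied. This raises a question that does not depend on the iteration: how much does each additional blur reduce $\Psi$, and when is $\Psi$ a single point?

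Intervals below consist of integers unless stated otherwise. An image is an array on $[0,m)\times[0,n)$. A *kernel of type* $(a,b)\ne(0,0)$ is an array $f$ on $[0,a]\times[0,b]$. We assume nothing about the scene outside the image, so a kernel $f_i$ of type $(a_i,b_i)$ acts by

$$(A_ix)(w)=\sum_vf_i(v)x(w+v),\qquad w\in[0,m-a_i)\times[0,n-b_i).$$

Let $V(m,n)$ be the space of polynomials with $\deg_s<m$ and $\deg_t<n$. It is zero if $m\le0$ or $n\le0$. Identifying arrays with polynomials, the transpose of the stacked blur matrix is

$$\mu:\bigoplus_{i=1}^NV(m-a_i,n-b_i)\to V(m,n),\qquad(g_i)\mapsto\sum_if_ig_i.\tag{3}$$

Let $h(m,n)$ be the dimension of its cokernel for *generic* kernels, that is, when all coefficients are independent indeterminates. No specialization has a smaller cokernel. For almost all real kernels, $h(m,n)=\dim\bigcap_i\ker A_i$. By scaling, this also holds for almost all positive kernels with sum one. A linear map has *maximal rank* if it is injective or surjective.

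In 1999, Harikumar and Bresler [5] showed that three generic blurs are needed for exact restoration, and that three suffice for large images, even with filters of finite support. They also studied the sizes of such filters. Law, Fossum and Do [6] determined the number of channels needed in every dimension.

The algebraic counterpart goes back to 1985, when Fröberg [11] conjectured the Hilbert series of an ideal of generic forms. Anick [3] proved the case of three variables, and Hochster and Laksov [8] treated the first nontrivial degree. See Boij, Dannetun and Lundqvist [7] for recent progress.

In 2017, Fröberg and Lundqvist [13, Conjecture 8] proposed a version for $\mathbb P^1\times\mathbb P^1$ (see also [12]). Put $a_J=\sum_{i\in J}a_i$, $b_J=\sum_{i\in J}b_i$ and

$$e(m,n)=\sum_{J\subseteq\{1,\dots,N\}}(-1)^{|J|}(m-a_J)_+(n-b_J)_+ .$$

In our notation, their conjecture reads

$$h(m,n)=\begin{cases}e(m,n)&\text{if }e(m',n')>0\text{ for all }1\le m'\le m,\ 1\le n'\le n,\\0&\text{otherwise.}\end{cases}\tag{4}$$

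They checked it by computer in small cases, including equal types up to $(3,3)$, and asked about higher dimensions [13, Question 6.1]. Three forms of type $(2,1)$ were analysed by Cox, Dickenstein and Schenck [4], and three forms of type $(1,b)$ by Botbol, Dickenstein and Schenck [10]. Their approach leads to a multiplication map in cohomology. When this map involves only one form, Giuffrida, Maggioni and Re [14] proved that it has maximal rank.

Prompted by the experiments in [15], we prove (4) for three kernels of arbitrary types (Theorem 2.3) and for any number of kernels of one type (Theorem 2.5). Example 2.6 shows that (4) is false for four kernels in general. Theorem 2.2 treats large kernels of mixed sizes in any dimension. Section 3 determines all sizes of exact restoration filters for generic kernels of one type.

We use several known techniques: dimension counts as in [8], tangent spaces to catalecticant loci [1], compressions of sumsets [2], degeneration to nodal rational curves as in [16], and greedy matchings as in [9].

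## 2. Main result

We work over an algebraically closed field $K$. The minors of (3) have integer coefficients, so the case $K=\mathbb C$ gives the statements for real kernels. We begin with a reduction that follows the argument for Fröberg's inequality [11].

**Lemma 2.1.** *Fix the types. If $h(m,n)\in\{0,e(m,n)\}$ for all $m,n\ge1$, then (4) holds.*

*Proof.* Homogenize the generic $f_i$ to forms of bidegree $d_i=(a_i,b_i)$ in the bigraded polynomial ring $R$ in four variables. Put $M_i=R/(f_1,\dots,f_i)$. Then $h(m,n)$ is the dimension of $M_N$ in bidegree $(m-1,n-1)$. Thus, if $h$ vanishes at some pair, it vanishes at all larger pairs. This gives (4) wherever $h>0$. It remains to prove that $e\le0$ at every minimal zero of $h$.

The Hilbert series satisfy $H(M_i)=(1-z^{d_i})H(M_{i-1})+F_i$, where $F_i$ is $z^{d_i}$ times the series of the annihilator of $f_i$ in $M_{i-1}$. Hence the generating series of $h-e$ is

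$$\sum_iF_i\prod_{j>i}(1-z^{d_j}).\tag{5}$$

Let $D$ be a minimal bidegree in which $M_N$ vanishes. By hypothesis, (5) vanishes strictly below $D$. So does every $F_i$, since otherwise a minimal bidegree occurring in any $F_i$ would give a positive coefficient in (5). The coefficient of (5) at $D$ is therefore nonnegative, which means $e\le0$ there. ∎

The definitions of $A_i$, $\mu$ and $h$ extend directly to $d$ dimensions.

**Theorem 2.2.** *Let the image domain be $\Omega=\prod_{j=1}^d[0,m_j)$, and let the $i$-th kernel be generic with support $S_i=\prod_j[0,a_{ij}]$. Assume that $a_{ij}<m_j\le2a_{ij}$ for all $i,j$. Then $\mu$ has maximal rank. That is, with $W_i=\prod_j[0,m_j-a_{ij})$,*

$$h=\Big(|\Omega|-\sum_i|W_i|\Big)_+ .$$

*Proof.* **Claim 1.** If $X\subseteq W_i$ and $X'\subseteq S_i$ each omit exactly $\rho$ points, then

$$|\Omega|-|X+X'|\le\rho\,|\Omega|/|W_i|.\tag{6}$$

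Drop the index $i$, put $P_j=m_j-a_j\le a_j$, and assume $\rho<|W|$, since otherwise (6) is trivial.

On every line parallel to a fixed axis, replace both sets by initial segments of the same cardinalities. This does not increase $|X+X'|$, because nonempty sets of $p$ and $q$ integers have at least $p+q-1$ sums, with equality for initial segments. Repeating the operation, we may assume that $X'$ is closed under decreasing coordinates within $S$.

Put $c_j=a_j-P_j+1$ and $X_0=\{z\in W:z+c\in X'\}$. Since $W+c\subseteq S$, we have $|X_0|\ge|W|-\rho$. Moreover, $X'\supseteq X_0+\prod_j[0,c_j]$. Attach a real unit cube to each point of $X$ and of $X_0$. The Brunn–Minkowski inequality gives

$$|X+X_0+\{0,1\}^d|\ge\big(|X|^{1/d}+|X_0|^{1/d}\big)^d\ge2^d(|W|-\rho).$$

The set on the left lies in $\prod_j[0,2P_j)$. Now add the segments $[0,a_j-P_j]$, one direction at a time. A line in direction $j$ containing $\ell$ points, $1\le\ell\le2P_j$, then contains at least $\ell+a_j-P_j\ge\ell m_j/(2P_j)$ points. Hence $|X+X'|\ge(|W|-\rho)|\Omega|/|W|$, which is (6).

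**Claim 2.** If $h>0$, then $h\le|\Omega|-\sum_i|W_i|$.

Over the open set of kernels for which $\mu$ has its generic rank, the pairs $(f,x)$ with all $A_ix=0$ form a vector bundle of rank $h$. Let $Z$ be the closure of its projection to the space of images. It is irreducible.

Take a general $x\in Z$. Let $\rho_i$ be the rank of the bilinear form $(g,f)\mapsto\langle x,gf\rangle$ on $K^{W_i}\times K^{S_i}$, and let $G_i$ and $G_i'$ be its left and right kernels. The fibre over $x$ lies in $\prod_iG_i'$, which has codimension $\sum_i\rho_i$ in the space of kernels. Therefore

$$\dim Z\ge h+\sum_i\rho_i.\tag{7}$$

The minors of order $\rho_i+1$ of the $i$-th form vanish on $Z$. Differentiating them shows that every tangent vector to $Z$ at $x$ annihilates the products $G_iG_i'$. The leading exponents of $G_i$ and $G_i'$, in a monomial order, form sets $X,X'$ as in Claim 1. The products span a space of dimension at least $|X+X'|$. Thus $\dim Z\le\rho_i|\Omega|/|W_i|$ for every $i$. Using this in (7), we obtain

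$$h\le\dim Z\,\Big(1-\sum_i|W_i|/|\Omega|\Big).$$

The bracket is positive and $\dim Z\le|\Omega|$, so the claim follows. The reverse inequality is a count of columns. ∎

**Theorem 2.3.** *Formula (4) holds for $N\le3$ generic kernels of arbitrary types.*

*Proof.* We first study an auxiliary vector bundle. Let $U_j$ be the space of polynomials in $t$ of degree less than $j$. Fix $q$ and finitely many $b_k$ such that

$$q_k:=q-b_k\ge1,\qquad r:=q-\sum_kq_k\ge1 .$$

Let $Y\subseteq\prod_k\mathbb P(U_{b_k+1})$ be the open set of tuples $(u_k)$ for which

$$\sigma:\bigoplus_kU_{q_k}\to U_q,\qquad(g_k)\mapsto\sum_ku_kg_k$$

is injective. The cokernels form a vector bundle $\mathcal E$ of rank $r$ on $Y$. A *$k$-line* is a line in the $k$-th factor, with the other coordinates fixed.

A bundle of rank $r$ on $\mathbb P^1$ is *balanced* if it is $\mathcal O(c)^w\oplus\mathcal O(c-1)^{r-w}$ with $0\le w<r$. This is equivalent to $H^1(\mathcal End)=0$, and so is an open condition in families. The subbundle $\mathcal O(c)^w$ is canonical and varies algebraically in balanced families. We call its fibre the *upper subspace*. Two subspaces are *transverse* if they meet in zero or span the whole space.

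**Claim 1.** Fix $k$. For general $y\in Y$ and every subspace $T\subseteq\mathcal E_y$, there is a $k$-line through $y$, contained in $Y$, on which $\mathcal E$ is balanced with upper subspace at $y$ transverse to $T$.

The pairs $(y,T)$ admitting such a line form an open subset of the Grassmann bundles of $\mathcal E$. These bundles are proper over $Y$. It is therefore enough to find one $y$ that works for every $T$.

Put $q'=\sum_{j\ne k}q_j$. Choose monomials $u_j$, $j\ne k$, such that the spaces $u_jU_{q_j}$ have direct sum $U_{q'}$. Let $u_k=t^{q'}u$, where $u$ has degree $r$ and distinct roots $\tau_1,\dots,\tau_r$. Choose $v\in U_r$ with all $v(\tau_j)\ne0$. The $k$-line spanned by $t^{q'}u$ and $t^{q'}v$ lies in $Y$.

Let $\pi=(u:v):\mathbb P^1\to\mathbb P^1$, a map of degree $r$. Its graph is cut out by the pencil spanned by $u$ and $v$. Pushing forward the resulting resolution of $\mathcal O(q-q'-1)$ on the graph identifies $\mathcal E$ on our line with $\pi_*\mathcal O(q-q'-1)$. Write $q-q'=cr+w$, with $c\ge1$ and $0\le w<r$. Then

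$$\pi_*\mathcal O(q-q'-1)=\mathcal O(c)\otimes\pi_*\mathcal O(w-1)=\mathcal O(c)^w\oplus\mathcal O(c-1)^{r-w}.$$

The last equality follows from $H^0(\mathcal O(w-1-r))=H^1(\mathcal O(w-1))=0$.

Evaluation at the roots identifies $\mathcal E_y$ with $K^r$. The upper subspace becomes

$$\big\{\big(v(\tau_j)^cg(\tau_j)\big)_{j=1}^r:g\in U_w\big\}.$$

The factors $v(\tau_j)^c$ are arbitrary nonzero scalars, and all maximal minors of the Vandermonde matrix are nonzero. Hence every coordinate subspace of dimension $w$ is a limit of upper subspaces. Some such coordinate subspace is transverse to $T$, and transversality is open. This proves the claim.

**Claim 2.** For any $a_k\ge0$, generic kernels $f_k$ of types $(a_k,b_k)$ define a morphism $\gamma:\mathbb P^1\to Y$, $s\mapsto(f_k(s,\cdot))_k$, with $\gamma^*\mathcal E$ balanced.

The property is open in the coefficients, so one example suffices. We use induction on $\sum_ka_k$, starting with constant maps.

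Suppose that $\gamma$ has the property, and let us increase $a_k$ by one. We may assume that $y=\gamma(0)$ is general. Let $T$ be the upper subspace of $\gamma^*\mathcal E$ at $0$. Take the line given by Claim 1, spanned by $f_k(0,\cdot)$ and some $v$, and let $T'$ be its upper subspace at $y$.

Replace $f_k$ by $sf_k+\varepsilon v$. This defines a rational map on $\mathbb P^1\times\mathbb A^1$. Its only base point with $\varepsilon=0$ is $(0,0)$, where the base ideal is $(s,\varepsilon)$. Blow up this point and shrink $\mathbb A^1$ around $0$. We obtain a flat family of curves mapping to $Y$. The central fibre $\Gamma$ consists of $\gamma$ and the chosen line, joined at a node over $y$.

Both components carry balanced bundles. Their global endomorphisms restrict at the node to the stabilizers of $T$ and $T'$, respectively. Hence $H^1(\Gamma,\mathcal End\,\mathcal E)$ is the quotient of $\operatorname{End}(\mathcal E_y)$ by the sum of these stabilizers. Under the trace pairing, its dual is

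$$\operatorname{Hom}\big(\mathcal E_y/(T+T'),\,T\cap T'\big)=0 .$$

By semicontinuity, the bundle is balanced for general $\varepsilon$.

**Claim 3.** For $N\le3$ we have $h(m,n)\in\{0,e(m,n)\}$.

A kernel with $a_i\ge m$ or $b_i\ge n$ affects neither $h$ nor $e$, so we discard it. If at most two kernels remain, their homogenizations form a regular sequence, and $h=e$.

Suppose that three remain. They have no common zero on $\mathbb P^1\times\mathbb P^1$. Put $L_J=\mathcal O(m-1-a_J,\,n-1-b_J)$. The Koszul complex splits into exact sequences

$$0\to\mathcal M\to\bigoplus_iL_i\to L_\emptyset\to0,\qquad0\to L_{123}\to\bigoplus_{i<j}L_{ij}\to\mathcal M\to0.$$

Since $H^1(L_i)=0$, the first gives $\ker\mu=H^0(\mathcal M)$ and $\operatorname{coker}\mu=H^1(\mathcal M)$. Consider

$$\nu:H^1(L_{123})\to\bigoplus_{i<j}H^1(L_{ij}).$$

If $\nu$ is injective, the second sequence is exact on global sections, and counting dimensions gives $h=e$. We may thus assume $H^1(L_{123})\ne0$. By the Künneth formula and symmetry, we may take

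$$p:=m-a_{\{1,2,3\}}>0,\qquad q:=b_{\{1,2,3\}}-n>0 .$$

Then $H^2(L_{123})=0$, so $h=0$ if $\nu$ is surjective. It remains to show that $\nu$ has maximal rank.

Keep only the indices $k$ with $q_k=q-b_k>0$. If there are none, the target of $\nu$ is zero. Otherwise, the Künneth formula and Serre duality in $t$ identify $\nu$, up to signs, with the map on global sections of

$$\sigma^T:\mathcal O(p-1)^q\to\bigoplus_k\mathcal O(p-1+a_k)^{q_k}\tag{8}$$

on the $s$-line, where $\sigma$ is formed with $u_k=f_k(s,\cdot)$.

If $\sum_kq_k\ge q$, suitable monomials make $\sigma$ surjective. Hence (8) is injective at a general point, and $\nu$ is injective. If $\sum_kq_k<q$, Claim 2 shows that (8) is surjective with a balanced kernel $\mathcal F$. Then $\ker\nu=H^0(\mathcal F)$ and $\operatorname{coker}\nu=H^1(\mathcal F)$. One of these vanishes, because $\mathcal F$ is balanced.

Lemma 2.1 now finishes the proof. ∎

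We turn to $N\ge4$ kernels of one type $(a,b)$. Put $P=m-a$, $Q=n-b$ and $S=[0,a]\times[0,b]$.

The rows of the matrix of $\mu$ are indexed by *pixels* $z\in[0,m)\times[0,n)$. Its columns are indexed by *cells* $(i,w)$, with $w\in[0,P)\times[0,Q)$. The cells with a given $i$ form *sheet* $i$. The second coordinate of a pixel or cell is its *height*. The entry at $(z,(i,w))$ is $f_i(z-w)$ if $z-w\in S$, and zero otherwise.

For $v\in S$, the *move* $(i,v)$ deletes every pair consisting of a surviving cell $(i,w)$ and a surviving pixel $w+v$. When $1\le a<P$ and $1\le Q<b$, we use the following sequence of moves.

**Algorithm 2.4. Initialization:** Make the moves $(1,(0,0))$, $(2,(a,0))$ and $(2,(0,b))$. If $P\ge2a$, make the move $(3,(a,b))$ and call sheet 3 the *reserve*. If $P<2a$, make the moves $(3,(P-a,b))$ and $(4,(a,b))$ and call sheet 4 the reserve. The horizontal rows of the later sheets are *fresh*. Order them sheet by sheet, from top to bottom. Set $y=Q$ and $j=0$.

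**Step 1.** While $j<a$, take the first available of the following: the nonempty remainder from Step 2, the highest surviving row of the reserve, the next fresh row. Stop if none is available. Move this row to height $y$ with horizontal shift $j$, and add its length to $j$.

**Step 2.** Take the next fresh row, or stop if there is none. Move it to height $y$ with horizontal shift $a$. Its first $j-a$ cells survive and form the *remainder*.

**Step 3.** Set $y:=y+1$ and $j:=0$. Stop if $y=b$. Otherwise return to Step 1.

**Theorem 2.5.** *Formula (4) holds for any number of generic kernels of one type $(a,b)$. If $N\ge4$, $m>a$ and $n>b$, then*

$$h(m,n)=\big(mn-N(m-a)(n-b)\big)_+ .\tag{9}$$

*Proof.* By Theorem 2.3, we may assume $N\ge4$. If $P\le0$ or $Q\le0$, then $h=mn=e$. If $P\ge a$ and $Q\ge b$, the kernels $1,s^a,t^b,s^at^b$ make $\mu$ surjective. By symmetry, we are left with $P\ge1$ and $1\le Q<b$. Here $e=mn-NPQ$. By Lemma 2.1, it suffices to prove that $\mu$ has maximal rank. Put $c=\lceil n/Q\rceil\ge3$.

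**Claim 1.** The rank is maximal if $P\le a$, or $N\le c$, or $a=0$.

The case $P\le a$ is Theorem 2.2.

If $N\le c$, then $(N-1)Q<n$. Specialize $f_i=t^{(i-1)Q}\tilde f$ for $i\le N-2$, where $\tilde f$ is generic of type $(a,\,n-(N-2)Q)$. Then $\mu$ becomes the map of the three kernels $\tilde f,f_{N-1},f_N$. Any two of their $t$-degrees have sum greater than $n$, so their value of $e$ is again $mn-NPQ$. By Theorem 2.3, the rank is maximal.

If $a=0$ and $N>c$, suitable powers of $t$ make $\mu$ surjective.

From now on, $1\le a<P$ and $N\ge c+1$.

**Claim 2.** Consider a matrix whose nonzero entries are scalar multiples of indeterminates, with no indeterminate occurring twice in a row or column. Repeatedly select an indeterminate and delete the rows and columns of all its surviving occurrences. If this deletes all rows or all columns, the matrix has maximal rank. In particular, it has maximal rank if no entry is zero.

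Suppose that a step deletes $\ell$ occurrences of $X$, and that the remaining matrix has a nonzero minor $\Delta$. Border this minor by the deleted rows and columns. The coefficient of $X^\ell$ in the larger minor is a nonzero multiple of $\Delta$. Backward induction, starting with the empty minor, proves the claim.

**Claim 3.** The rank is maximal if $P\ge2a$ or $N\ge c+2$.

We apply Claim 2 to Algorithm 2.4. The initialization deletes exactly the pixels of heights in $[0,Q)\cup[b,n)$ and exhausts the sheets before the reserve. Each row of the reserve retains an initial segment, of length $P-2a$ or $2P-2a$ in the two cases. There are at least $c-2$ later sheets, and hence at least $n-2Q$ fresh rows.

All subsequent moves have $v\in S$, since $Q\le y<b$. Each uses the highest surviving row of its sheet. The other surviving rows of that sheet therefore land on pixels already deleted, and are unaffected. In Step 1 the chosen row is deleted completely, because $j+P<m$. Step 2 deletes the rest of the pixels of height $y$. Its remainder is used at the start of the next Step 1.

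If the algorithm stops in Step 3, all pixels are deleted. If it stops in Step 1, all cells are deleted. Suppose that it stops in Step 2. Fewer than $n-2Q$ fresh rows have been used in Step 2, so one has been used in Step 1. The reserve was already exhausted at that time. Thus all cells are deleted in this case too.

**Claim 4.** The rank is maximal if $a<P<2a$ and $N=c+1$.

Here $(N-3)Q<b\le(N-2)Q$. Put

$$l_i=(i-1)Q\quad(i\le N-3),\qquad l_{N-2}=b-Q,\qquad l_{N-1}=l_N=b.$$

The intervals $I_i=[l_i,l_i+Q)$ cover each height once or twice. The heights covered twice form $[b,n)$ together with $[b-Q,(N-3)Q)$. The latter interval has length less than $Q$.

Choose distinct nonzero $\theta_1,\dots,\theta_N$ and specialize

$$f_i=t^{l_i}(1-\theta_is^at^Q)\quad(i\le N-2),\qquad f_i=t^b-\theta_is^a\quad(i=N-1,N).$$

Call the resulting map $\mu_0$. It is graded by the group

$$G=\mathbb Z^2/\langle(a,Q),(0,n)\rangle,$$

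where the cell $(i,w)$ has the class of $w+(0,l_i)$.

Since $2a<m<3a$, each class contains two or three pixels $z_0,z_1,\dots$, listed from left to right. Whenever $z_{j+1}$ exists and $I_i$ contains the height of $z_j$, there is one cell on sheet $i$ whose column has entries $1$ at $z_j$ and $-\theta_i$ at $z_{j+1}$. These are all the cells. Thus each block of $\mu_0$ is a path with single or double edges, and there are three possibilities.

- With no double edge, the block is injective. Its image is annihilated by a unique functional up to scale, which is nonzero at every pixel of the class.
- With one double edge, the block is invertible.
- With two double edges, the block is surjective. Its kernel is spanned by a vector whose four coordinates are nonzero.

Write $\varphi_\delta$ for these functionals and $g_\gamma$ for these kernel vectors, indexed by their classes. Let $\mu'$ be the map of new generic kernels $f_i'$. Taking a Schur complement shows that, for general $\varepsilon$,

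$$\operatorname{rank}(\mu_0+\varepsilon\mu')\ge\operatorname{rank}\mu_0+\operatorname{rank}\big(\varphi_\delta(\mu'g_\gamma)\big)_{\delta,\gamma}.\tag{10}$$

It suffices to show that the last matrix has maximal rank.

We first show that none of its entries is zero. In the class $\gamma$, the heights of $z_0$ and $z_1$ are covered twice and differ by $Q$ modulo $n$. Since $n>2Q$, no interval of length at most $Q$ contains both. Hence the four cells of $g_\gamma$ lie on different sheets, and exactly one of the two heights lies in $[b,n)$.

If it is the height of $z_1$, put $(i,i')=(N-2,N)$. Otherwise put $(i,i')=(N,1)$. In both cases $g_\gamma$ contains cells of the form $(i,w)$ and $(i',w+(a,0))$. Now $(a,0)=(0,-Q)$ in $G$, and $[0,a)\times[-Q,b)$ represents every class. Hence $w+S$ or $w+(a,0)+S$ contains a pixel of class $\delta$. The corresponding variable $f_i'(v)$ or $f_{i'}'(v)$ has a nonzero coefficient in $\varphi_\delta(\mu'g_\gamma)$. No cancellation occurs, because $g_\gamma$ has only one cell on that sheet.

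Finally, this entry involves only variables $f_i'(v)$ for which $v-(0,l_i)$ has class $\delta-\gamma$. Replace each variable of class $\eta$ by a general scalar multiple of an indeterminate $X_\eta$. Every entry becomes a nonzero multiple of $X_{\delta-\gamma}$, and Claim 2 applies. ∎

The next example shows that Theorems 2.3 and 2.5 cannot be extended to four kernels of arbitrary types.

**Example 2.6.** Let $f_1,f_2,f_3$ have type $(1,3)$, let $f_4$ have type $(11,1)$, and take $(m,n)=(18,4)$. Then

$$e(18,4)=72-3\cdot17-7\cdot3=0.$$

So (4) predicts that the $72\times72$ matrix $\mu$ is generically invertible. We show that it is always singular.

Put $W=\sum_{i\le3}f_iV(6,1)\subseteq V(7,4)$. If $\dim W<18$, then $\mu$ already has a nonzero kernel. Otherwise $W$ has codimension $10$. The requirements $g\in W$ and $tg\in W$ impose at most $20$ conditions on the $21$-dimensional space $V(7,3)$, so some $g\ne0$ satisfies them. Write $f_4=u(s)+tv(s)$. Then

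$$f_4g=ug+v\cdot tg\in\sum_{i\le3}f_iV(17,1).$$

This gives a nonzero element of $\ker\mu$. Hence $h(18,4)\ge1$, and Conjecture 8 of [13] is false.

## 3. Application to image restoration problems

We call $g_1,\dots,g_N\in V(P,Q)$ *exact restoration filters of size $P\times Q$* if $\sum_if_ig_i$ is a monomial with coefficient one. If its exponent is $z_0$, then

$$x^\dagger(z+z_0)=\sum_{i=1}^N\sum_wg_i(w)\,y_i(z+w)\tag{11}$$

wherever the right side is defined. Thus one pass of local filtering undoes the blurs, whatever the size of the image.

**Theorem 3.1.** *Let $a,b,P,Q\ge1$, $m=P+a$ and $n=Q+b$. Let $x^\dagger$ be an interior point of $C\subseteq\mathbb R^{m\times n}$. For almost all real kernels $f_1,\dots,f_N$ of type $(a,b)$, the following are equivalent:*

(i) *problem (1) has the unique solution $x^\dagger$;*

(ii) *exact restoration filters of size $P\times Q$ exist;*

(iii) *$N\ge3$ and $NPQ\ge mn$, and, when $N=3$, also $P\ge2a$ or $Q\ge2b$.*

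*Proof.* We show that each condition is equivalent to $h(m,n)=0$. For (i), this follows from (2).

**Claim 1.** Condition (ii) is equivalent to $h=0$.

If $\mu$ is surjective, (ii) holds. Conversely, the complex kernels for which a fixed monomial lies in the image of $\mu$ form a constructible set. Suppose that this set is Zariski dense, so that it contains a nonempty open set. The group $GL_2\times GL_2$ acts on the homogenized polynomials and respects multiplication. Hence each translate of the monomial also lies in the image for generic kernels. Finitely many translates span the irreducible representation $V(m,n)$, so $h=0$. Therefore, if $h>0$, condition (ii) holds only on a null set.

**Claim 2.** Condition (iii) is equivalent to $h=0$.

For $N\ge4$, this is (9). For $N\le2$, the kernels have a common zero on $\mathbb P^1\times\mathbb P^1$, so $h>0$.

Let $N=3$. If $P\le a$ or $Q\le b$, Theorem 2.3 gives $h=(mn-3PQ)_+$. In this range, $3PQ\ge mn$ forces $Q\ge2b$ or $P\ge2a$, respectively. In particular, $h=0$ at $(P,Q)=(2a,b)$ and $(a,2b)$, and hence at all larger sizes, where (iii) also holds. In the remaining range $a<P<2a$, $b<Q<2b$, we have $H^1(L_{123})=0$. The proof of Theorem 2.3 then gives $h=e=(2a-P)(2b-Q)>0$. ∎

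For generic $k\times k$ kernels with $k\ge2$, the smallest square filters therefore have side

$$P_{\min}=\begin{cases}2(k-1)&\text{if }N=3,\\[2pt]\left\lceil\dfrac{k-1}{\sqrt N-1}\right\rceil&\text{if }N\ge4.\end{cases}\tag{12}$$

Table 1: The values of (12) for generic $9\times9$ kernels.

| $N$ | 1–2 | 3 | 4 | 5 | 6 | 7–8 | 9–13 | 14–24 | 25–80 | $\ge81$ |
|---|---|---|---|---|---|---|---|---|---|---|
| $P_{\min}$ | none | 16 | 8 | 7 | 6 | 5 | 4 | 3 | 2 | 1 |

Table 1 shows that the third blur makes exact restoration possible and the fourth halves the side of the filters. From four blurs on, the only restriction is that there be at least as many measurements as unknown pixels.

## 4. Conclusions

We have proved the Fröberg–Lundqvist formula for any number of generic forms of one bidegree and for three generic forms of arbitrary bidegrees, and we have shown that it can fail for four forms. In the first two cases this gives the exact dimension of the set of images consistent with noise-free data, for every image size. For kernels of one type $(a,b)$ with $a,b\ge1$, it also gives all sizes of exact restoration filters.

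These results concern generic kernels. For special kernels, such as the Gaussian, disk and motion blurs of [15] used without boundary conditions, the generic dimension is only a lower bound. We have not estimated the amplification of noise. The correct formula for four or more kernels of mixed sizes, beyond the range of Theorem 2.2, is not determined here.
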